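# The Price of Instantaneous Oracle Limits in Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a hard limit on oracle calls per round costs an online nonconvex learner more than the same number of calls spent freely over time. Performance is the local regret with window $w$ over $T\ge 2w$ rounds. The losses are bounded and Lipschitz, with Lipschitz gradients and Hessians, and are added to a time-invariant smooth regularizer. Suppose that the learner makes $T$ gradient queries and that the dimension is at least polynomial in $w$. We prove that the minimax local regret is $\Theta(T/w)$ if each query is made at the current decision, $\Theta(T/w^{12/11})$ if one query per round may be made anywhere, and $\Theta(T/w^{8/7})$ if the queries may be timed freely. We extend the last two rates to $K$ queries per round and to $p$-th order oracles under $p$-th order smoothness, $p\ge2$. For one query per round, tapering the window brings their exponents arbitrarily close together. The upper bounds are deterministic and hold in every dimension, with or without a regularizer. The lower bounds hold for all randomized algorithms and use a small regularizer chosen by the adversary. For $p$-th order oracles, the separation between per-round and total budgets also holds without a regularizer, up to logarithmic factors.

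**Keywords:** Online nonconvex optimization; local regret; instantaneous and amortized oracle budgets; minimax lower bounds.

## 1. Introduction

In online nonconvex optimization, a learner commits to a decision $x_t$ before it receives feedback on the loss $f_t$. Global minima are out of reach, so Hazan et al. (2017) proposed the *local regret*: the cumulative squared gradient norm of the average of the last $w$ losses. Their double-loop algorithm attains the optimal value $\mathcal O(T/w^2)$. It uses $\mathcal O(Tw)$ gradients of the averaged loss in total, but may spend order $w^2$ of them in a single round.

Guan et al. (2023) pointed out that many systems enforce a limit in every round. They showed that online gradient descent (OGD) has local regret $\mathcal O(T/w)$ with one gradient per round, and gave lower bounds for linear-span methods. Their comparison of single-loop and double-loop algorithms changes three things at once: how many queries are made, where they are made, and when. It therefore leaves open whether the *instantaneous* nature of the limit has any cost of its own.

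We determine this cost for smoother losses. We hold the total number of queries fixed and compare three settings. The rates below are for gradient feedback and Lipschitz Hessians. The lower bounds require high dimension and use a time-invariant regularizer chosen by the adversary (Assumption 1).

(a) **Single-loop feedback**, where the only query of round $t$ is at $x_t$. The minimax regret is $\Theta(T/w)$. Neither more smoothness nor higher derivatives improve on OGD.

(b) **Instantaneous budget**, where each round allows $K$ queries at arbitrary points. The minimax regret is $\Theta(T/(wK)^{12/11}+T/w^2)$. Thus one gradient per round suffices to beat OGD by a power of $w$. Our algorithm, GuardTrack, combines warm-started searches at many accuracies with one search that is periodically restarted. With one *function value* per round, it has regret $\mathcal O(T(d/w)^{12/11})$ in dimension $d$.

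(c) **Amortized budget**, where $KT$ queries may be spent at any time, as in double-loop algorithms. The minimax regret is $\Theta(T/(wK)^{8/7}+T/w^2)$. Hence an instantaneous limit can be polynomially worse than the same total budget.

One formula covers every model that we treat with offline complexity $\epsilon^{-a}$, $a<2$. The regret exponent is $3/(a+1)$ under an instantaneous budget and $2/a$ under an amortized one. These expressions agree exactly at $a=2$, the case studied by Guan et al. (2023). Even there, we show that the two budgets differ when the gradient must be small in *every* round.

The price comes from how little warning the learner has before a long descent becomes necessary. A tapered window gives more warning. For a taper of order $k$ and $K=1$, we show that the instantaneous exponent is $(2k+1)/(ak+1)$, which tends to the amortized exponent.

## 2. Related Works

**Local regret:** Aydore et al. (2019) and Hallak et al. (2021) adapted the framework of Hazan et al. (2017) to forecasting and to composite losses. Guan et al. (2023) is the closest work. Guan et al. (2024) and Hallak (2026) study single-query learners for unsmoothed losses under variation budgets. In projection-free convex learning, Aggarwal (2026) considers total and per-round oracle limits together. We know of no earlier separation of these two limits for local regret.

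**Offline complexity:** With $p$-th order derivatives and smoothness, finding an $\epsilon$-stationary point takes $\Theta(\epsilon^{-1-1/p})$ queries (Birgin et al., 2017; Carmon et al., 2020). With gradients and Lipschitz Hessians, $\mathcal O(\epsilon^{-7/4})$ queries suffice (Li and Lin, 2022, sharpening Carmon et al., 2017). Zhang et al. (2026) proved the matching randomized lower bound, extending a deterministic bound that they credit to Zhou.

We borrow from these works and reprove what we need. Our descent routine is an error-tolerant form of the regularized Taylor step and of the undamped heavy-ball method of Marumo and Takeda (2023). Our hard function uses gates as in Carmon et al. (2020). Its quadratic blocks, large eigenspaces and Gaussian coupling are as in Zhang et al. (2026); see also Chewi et al. (2023). What we add is a bounded version of this function that stays hidden until a perturbation of size $\epsilon$ activates it.

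**Time-varying problems:** Extrapolation in time is the basis of prediction-correction methods (Bastianello et al., 2020; Iwakiri et al., 2024; Kamijima et al., 2025). Recomputing a solution in the background is the global rebuilding technique from data structures (Overmars, 1983). GuardTrack uses both ideas.

## 3. Problem Formulation

Fix an integer $p\ge1$. Call $f:\mathbb R^d\to\mathbb R$ *$p$-regular* if $f,\nabla f,\dots,\nabla^pf$ are all $1$-Lipschitz. Norms are Euclidean or operator norms.

**Assumption 1** *Each loss $f_t$ is $p$-regular and $|f_t|\le1$. The regularizer $\psi$ is $p$-regular and $\psi\ge\psi(0)=0$.*

Other Lipschitz constants and bounds change our results only by constant factors. The case $p=1$, $\psi=0$ is the class of Guan et al. (2023).

**Definition 1** *Let $f_i=0$ for $i\le0$. The objective, the local regret and the peak gradient are*

$$F_t=\psi+\frac1w\sum_{i=t-w+1}^tf_i,\qquad \mathfrak R=\sum_{t=1}^T\|\nabla F_t(x_t)\|^2,\qquad \mathfrak P=\max_{t\le T}\|\nabla F_t(x_t)\|.$$

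In round $t$, the learner commits to $x_t$ and then queries $F_t$, possibly adaptively. We consider two feedback models, each with an exponent $a$.

- **Model G:** $p=2$, a query returns $\nabla F_t(x)$, and $a=7/4$.
- **Model D$_p$:** a query returns $\nabla F_t(x),\dots,\nabla^pF_t(x)$, and $a=1+1/p$.

For an integer $K\ge1$, we consider three budgets. Computation between queries is not charged.

- **Single-loop:** one query in round $t$, made at $x_t$.
- **Instantaneous:** at most $K$ queries in each round.
- **Amortized:** at most $KT$ queries in total.

Throughout, $T\ge2w$. Hidden constants depend only on $p$, and on the taper order $k$ of Section 5.3. Upper bounds hold for every $d$, every $\psi$ and every loss sequence, even an adaptively chosen one.

A lower bound means that every randomized algorithm suffers the stated amount in expectation, for some $\psi$ and some loss sequence fixed in advance. *High dimension* means $d\ge(2wK)^C$ for a suitable constant $C$, with $K=1$ for single-loop algorithms. The lower bounds remain true if queries also return function values. Their regularizer is a small multiple of $\sqrt{1+\|x\|^2}-1$, which prevents distant points from being stationary.

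## 4. Online Nonconvex Optimization with Single-Loop Feedback

Single-loop algorithms include the linear-span methods of Guan et al. (2023). Their rate does not improve with smoothness.

**Theorem 1** *Under Assumption 1, in model G or D$_p$ and in high dimension, the minimax local regret of single-loop algorithms is $\Theta(T/w)$. OGD attains it.*

**Discussion.** Once per $2w$ rounds, the adversary makes the learner's stationary point disappear. The next one can be located only by querying a point with a gradient of constant size. A single-loop learner must also play that point. To do better, an algorithm has to explore in one place while playing in another.

## 5. Online Nonconvex Optimization with an Instantaneous Budget

### 5.1. Lower Bound

**Theorem 2** *Under Assumption 1, in model G or D$_p$ and in high dimension, algorithms with instantaneous budget $K$ obey the lower bounds*

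$$\mathbb E[\mathfrak R]\ge\Omega\left(\frac{T}{(wK)^{3/(a+1)}}+\frac T{w^2}\right),\qquad \mathbb E[\mathfrak P]\ge\Omega\left(\frac1{(wK)^{1/(a+1)}}+\frac1w\right).$$

**Discussion.** During one window, the adversary builds a hidden descent of constant height and slope $\epsilon$. It then needs only about $\epsilon w$ rounds to force the learner onto it. Completing the descent takes $\epsilon^{-a}/K$ rounds and costs $\epsilon^{2-a}/K$ in regret.

For $a=2$ this cost does not depend on $\epsilon$. For $a<2$ steeper descents cost more, provided that they outlast the warning. The worst slope therefore solves $\epsilon^{-a}/K=\epsilon w$.

### 5.2. An Optimal Algorithm

The algorithm is built from a routine that either certifies a point or makes progress. It tolerates the errors caused by querying a changing function.

**Lemma 1** *In model G or D$_p$, let $0<\epsilon\le10^{-5}$ and $\Gamma=4113$. There is a deterministic routine $\mathrm{Step}_\epsilon(y)$ that makes exactly $m=m(\epsilon)\le\epsilon^{1-a}$ queries. If every returned derivative is within $\epsilon$ of that of $F=F_r$, for one fixed $r$, then the routine returns either*

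- *a certificate, which is a point $z$ with $\|\nabla F(z)\|\le\Gamma\epsilon$, or*
- *a descent, which is a point $y'$ with $F(y')\le F(y)-m\epsilon^a$.*

A *search* calls this routine repeatedly. It replaces $y$ by $y'$ after a descent and keeps $y$ after a certificate. Algorithm 1 interleaves several searches. Its parameters are given in Appendix C.3.

---

**Algorithm 1** Guarded Multiscale Tracking (GuardTrack)

**Input:** accuracies $\epsilon_0>\dots>\epsilon_J$, block length $H$.

Number the available queries $1,2,\dots$. A query belongs to thread $j$ if $2^j$ is the largest power of two dividing its number.

**Guard (thread 0):** In each block of $H$ rounds, search from the origin at accuracy $\epsilon_0$ until a certificate is found. Offer it throughout the next block. In the first block, offer the origin.

**Tracker (thread $j=1,\dots,J$):** Search from the origin at accuracy $\epsilon_j$, without stopping or restarting. Let $h_j=\lceil\epsilon_jw\rceil$. In round $t\le h_j$, offer the origin. In a later round $t$, offer a certificate from a call lying within rounds $t-h_j,\dots,t-1$, if there is one.

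**For** $t=1,\dots,T$: play the offer of the largest-index thread that has one, then make the queries of round $t$.

---

**Theorem 3** *Under Assumption 1, in model G or D$_p$, Algorithm 1 respects the instantaneous budget $K$ and has $\mathfrak P\le\mathcal O((wK)^{-1/(a+1)}+1/w)$. If $a<2$, it also has*

$$\mathfrak R\le\mathcal O\left(\frac{T}{(wK)^{3/(a+1)}}+\frac T{w^2}\right).$$

The guard caps the gradient in every round. Each tracker lowers this cap, except while it is occupied by a long descent. The costs of these exceptional rounds form a geometric series, which gives the first term. The second term is the cost of not yet having seen $f_t$.

Because the algorithm tolerates errors, it also applies to the single function value feedback of Guan et al. (2023).

**Corollary 1** *Under Assumption 1 with $p=2$, one value of $F_t$ per round, at a point of the learner's choice, suffices for $\mathfrak R\le\mathcal O(T(d/w)^{12/11})$.*

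When $d\ll w$, this improves on the $\mathcal O(dT/w)$ bound of their SkipOGD, under the additional assumption of Lipschitz Hessians. We do not claim that it is tight.

### 5.3. Tapered Windows

The *taper of order $k$* applies the window average $k$ times:

$$F_t=\psi+\sum_{i\ge0}\kappa_if_{t-i},\qquad \sum_i\kappa_i\zeta^i=\left(\frac{1+\zeta+\dots+\zeta^{w-1}}w\right)^k.$$

Definition 1 is the case $k=1$. For larger $k$, the guard queries the same point in $k$ consecutive rounds, in the spirit of the skipped updates of SkipOGD. By extrapolating the answers, it can work on future objectives.

**Theorem 4** *Under Assumption 1, consider model G or D$_p$ with $a<2$, a taper of fixed order $k$, $K=1$, $T\ge(k+1)w$ and high dimension. The minimax local regret is $\Theta(T/w^{(2k+1)/(ak+1)})$ under the instantaneous budget and $\Theta(T/w^{2/a})$ under the amortized budget.*

In model G, the instantaneous exponents are $12/11,\ 10/9,\ 28/25,\dots$, and they increase to $8/7$.

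## 6. Online Nonconvex Optimization with an Amortized Budget

An amortized learner can finish a descent within one round, so a double loop at a single accuracy is enough.

**Theorem 5** *Under Assumption 1, in model G or D$_p$ and in high dimension, the minimax values of $\mathfrak R$ and $\mathfrak P$ under amortized budget $K$ are, respectively,*

$$\Theta\left(\frac T{(wK)^{2/a}}+\frac T{w^2}\right)\qquad\text{and}\qquad\Theta\left(\frac1{(wK)^{1/a}}+\frac1w\right).$$

**Corollary 2** *Under Assumption 1 and in high dimension, the minimax local regret for $K=1$ has the following order.*

| Model | Single-loop | Instantaneous | Amortized |
|---|---|---|---|
| G | $T/w$ | $T/w^{12/11}$ | $T/w^{8/7}$ |
| D$_p$, $p\ge2$ | $T/w$ | $T/w^{3p/(2p+1)}$ | $T/w^{2p/(p+1)}$ |

Theorems 2, 3 and 5 also give the budgets needed for the best possible guarantees. In model G, regret $\mathcal O(T/w^2)$ takes $\Theta(w^{5/6})$ queries per round under a hard limit and $\Theta(w^{3/4})$ on average. In model D$_1$, the guarantee $\mathfrak P=\mathcal O(1/w)$ of Hazan et al. (2017) takes $\Theta(w^2)$ under a hard limit and $\Theta(w)$ on average. The former is the cost of solving every round from scratch.

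In model D$_p$, the separation does not depend on the regularizer.

**Theorem 6** *In model D$_p$ and in high dimension, the lower bounds of Theorems 2 and 5 hold with $\psi=0$, after division by $\log^2(2wK)$ for $\mathfrak R$ and by $\log(2wK)$ for $\mathfrak P$.*

## 7. Conclusion

For losses with Lipschitz Hessians, in high dimension and with a time-invariant regularizer, both the location and the timing of queries change the minimax exponent of the local regret. The cost of an instantaneous limit is set by the warning that the window provides, and tapering reduces it. We have not determined whether the exponents of model G remain tight when $\psi=0$, or what the rates are in low dimension.

## Appendix A. The Hard Instance

### A.1. Construction

Fix two smooth nondecreasing functions on $\mathbb R$.

- The gate $\Psi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. It has $\Psi'>0$ on $(1,2)$, and $\Psi'\ge1/2$ at the point where $\Psi=1/8$.
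- The function $\Phi\ge0$ has a compactly supported derivative, with $\Phi'=8$ on $[-14,14]$.

Let $0<\epsilon\le1/3$, $s=\epsilon^{1/p}$ and $n=\lfloor1/(\epsilon s)\rfloor\ge3$. Define an $L\times L$ matrix $A$ and vectors $\alpha,\omega\in\mathbb R^L$ as follows.

- In model D$_p$, let $\ell=L=1$ and $A=\alpha=\omega=1$.
- In model G, let $\ell=\lceil\epsilon^{-1/4}\rceil$, $L=3\ell$ and $A=I+2L^2\Lambda$, where $\Lambda$ is the Laplacian of the path on $L$ vertices. The first $\ell$ entries of $\alpha$ and the last $\ell$ entries of $\omega$ equal $3/\sqrt L$. Their other entries are zero.

In model G, the constant unit vector $e$ satisfies $Ae=e$ and $\langle\alpha,e\rangle=\langle\omega,e\rangle=1$. The other eigenvalues of $A$ are at least $1+8L^2\sin^2(\pi/2L)\ge9$, so $\|A^{-1}-ee^\top\|\le1/9$. In both models, therefore,

$$A\succeq I,\quad \tfrac\epsilon s\|A\|\le C,\quad\|\alpha\|,\|\omega\|\le\sqrt3,\quad \tfrac12\le\langle u,A^{-1}v\rangle\le\tfrac32\ \text{ for }u,v\in\{\alpha,\omega\}.\tag{1}$$

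Let $M$ be block diagonal with $D\ge n$ copies of $A$, padded by an identity matrix to size $d\ge LD$. Let $\alpha_j,\omega_j$ be the copies of $\alpha,\omega$ in block $j$. Put $q(z)=\frac\epsilon{2s}\langle z,Mz\rangle$ and, for $\theta\in[0,1]$,

$$E_\theta(z)=q(z)-\theta\epsilon\,\Phi(\langle\alpha_1,z\rangle)-\epsilon s\sum_{j=1}^{n-1}\Psi\!\left(\frac{\langle\omega_j,z\rangle}s\right)\Phi\!\left(\frac{\langle\alpha_{j+1},z\rangle}s\right).$$

The term containing $\theta$ activates the chain. Its argument is not divided by $s$, so all of its derivatives are $\mathcal O(\epsilon)$.

**Lemma 2** *There are constants $b,c_1\in(0,1)$, a smooth function $\chi$, and a radius $1\le\rho\le C\sqrt{s/\epsilon}$ with the following properties. Set*

$$G_0=b\chi(E_0),\quad G_1=b\chi(E_1),\quad\gamma=bc_1\epsilon/4,\quad\psi(z)=2\gamma\big(\sqrt{1+\|z\|^2}-1\big).$$

*(i) The losses $2G_0$ and $2(G_1-G_0)/\epsilon$ and the regularizer $\psi$ satisfy Assumption 1. Both $G_i$ are constant on $\{\|z\|>\rho\}$.*

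*(ii) $\|\nabla(\psi+G_1)(z)\|\ge\gamma$, unless $\|z\|\le\rho$ and $\langle\omega_j,z\rangle\ge2s$ for every $j\le n$.*

*(iii) In model D$_p$ with $\epsilon=1/3$, if $z_2\ge s$ and $|z_3|\le c_1s$, then $\|\nabla(\psi+(1-\theta)G_0+\theta G_1)(z)\|\ge\gamma$ for all $\theta\in[0,1]$.*

**Proof** *Part (i).* Let $S_\theta=q-E_\theta$. Split the sum into odd and even $j$, so that the terms in each part depend on disjoint blocks. This gives

$$0\le S_\theta\le C,\qquad\|\nabla S_\theta\|\le C\epsilon\sqrt n\le C\sqrt{\epsilon/s},\qquad\|\nabla^iS_\theta\|\le C\epsilon s^{1-i}\le C\quad(2\le i\le p+1).$$

By (1), $\frac\epsilon{2s}\|z\|^2\le q(z)\le C\|z\|^2$ and $\|\nabla q\|^2\le Cq$. Hence $\langle\nabla E_\theta(z),z\rangle\ge2q-C\sqrt q$. Choose a constant $R$ such that

$$q(z)\ge R\quad\Longrightarrow\quad\|z\|\ge1\ \text{ and }\ \langle\nabla E_\theta(z),z\rangle\ge0\ \text{ for all }\theta.\tag{2}$$

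Let $\chi$ be smooth and nondecreasing, equal to the identity on $(-\infty,R]$ and constant on $[R+1,\infty)$. On $\{E_\theta\le R+1\}$ we have $q\le C$. So this set lies in a ball of radius $\rho=C\sqrt{s/\epsilon}$, and the derivatives of $E_\theta$ of orders $1,\dots,p+1$ are bounded on it. Also,

$$G_1-G_0=-b\epsilon\,\Phi(\langle\alpha_1,z\rangle)\int_0^1\chi'(E_\theta)\,d\theta.$$

The chain rule now gives (i) for a small enough constant $b$.

*Reduction for (ii) and (iii).* If $q(z)\ge R$, then by (2) the radial derivative of $\psi+(1-\theta)G_0+\theta G_1$ is at least $\sqrt2\gamma$. If $q(z)<R$, then $\|z\|\le\rho$, and this function equals $\psi+bE_\theta$ near $z$. Since $\|\nabla\psi\|\le2\gamma$, it suffices in that case to show $\|\nabla E_\theta(z)\|\ge c_1\epsilon$.

*Part (ii).* Suppose $\|\nabla E_1(z)\|\le\epsilon$. We show $\langle\omega_j,z\rangle\ge2s$ by induction on $j$. Let $u$ be block $j$ of $z/s$. Block $j$ of $\nabla E_1/\epsilon$ is

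$$g=Au-\phi\alpha-\xi\omega,\qquad\|g\|\le1,\quad\phi,\xi\ge0.$$

Here $\phi=\Phi'(s\langle\alpha,u\rangle)$ for $j=1$. For $j>1$, the induction hypothesis gives $\phi=\Phi'(\langle\alpha,u\rangle)$. Solving for $u$ and using (1),

$$\langle\omega,u\rangle\ge\tfrac12(\phi+\xi)-2,\qquad|\langle\alpha,u\rangle|\le\tfrac32(\phi+\xi)+2.$$

If $\langle\omega,u\rangle<2$, then $\phi+\xi<8$. This gives $|\langle\alpha,u\rangle|<14$ and hence $\phi=8$, a contradiction.

*Part (iii).* Let $u=z/s$ with $|u_3|\le1$. The first three entries of $\nabla E_\theta/\epsilon$ are

$$u_1-\theta\Phi'(su_1)-\Psi'(u_1)\Phi(u_2),\qquad u_2-\Psi(u_1)\Phi'(u_2)-\Psi'(u_2)\Phi(u_3),\qquad u_3-8\Psi(u_2).$$

They can be small only for bounded $u_1,u_2$. If no $c_1$ worked, compactness would give a common zero with $u_2\ge1$ and $u_3=0$. The third entry forces $u_2=1$. The second then gives $\Psi(u_1)=1/8$, so $u_1<2$. The first gives $u_1\ge\Phi(1)/2\ge60$, a contradiction. The resulting $c_1$ depends only on $p$, and we use it for every $\epsilon$ and in both models. ∎

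### A.2. Hiding the Chain

Let $U$ be a uniformly random orthogonal matrix, and write $G_i^U(x)=G_i(U^\top x)$. An *early* query returns the value and feedback of $G_0^U$. A *late* query returns those of both $G_0^U$ and $G_1^U$. Put $N=(n-1)\ell$, so that $N\ge\epsilon^{-a}/3$.

**Lemma 3** *Consider a randomized procedure that makes at most $Q$ early queries, then at most $N$ late queries, and outputs $x$. If $d$ exceeds a suitable polynomial in $Q$ and $1/\epsilon$, then $\|\nabla(\psi+G_1^U)(x)\|\ge\gamma$ with probability at least $0.9$.*

**Proof** Condition on the procedure's randomness. We use a stronger oracle. On a query $x$, it reveals $z=U^\top x$. If $\|z\|\le\rho$, it also reveals the pair $(v,Uv)$ for each of these vectors $v$:

- $Mz$;
- $\omega_j$ and $\alpha_{j+1}$, for every $j<n$ with $\langle\omega_j,z\rangle\ge s$;
- $\alpha_1$, if the query is late.

The other terms of the chain vanish near $z$, so these data determine the values and gradients. In model D$_p$ we have $M=I$, and they determine all derivatives. Treat the output as one more query, and let $Q'=Q+N+1$.

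*Coupling.* Let $Z$ be the span of the vectors $z$ and $v$ revealed so far. Given the history, $U$ is known on $Z$ and is a uniformly random isometry from $Z^\perp$ to $(UZ)^\perp$. This follows by induction, since each step reveals the image or preimage of a vector determined by the history.

Write a new query as $x=x'+x''$, with $x'\in UZ$ and $x''\perp UZ$. Then $U^\top x''$ is uniform on a sphere in $Z^\perp$. We can generate it by rescaling the projection onto $Z^\perp$ of a fresh standard Gaussian vector. Thus the experiment can be realized with independent standard Gaussians $g_1,\dots,g_{Q'}$ such that the $i$-th query has $z\in Z+\operatorname{span}(g_i)$.

*The random directions miss the chain.* Let $\mathcal N$ be the span of the projections of all $g_i$ onto all eigenspaces of $M$. It contains every $g_i$ and is invariant under $M$. Each eigenspace has dimension at least $D$. By rotational symmetry within the eigenspaces, the orthogonal projector onto $\mathcal N$ satisfies $\mathbb E P_{\mathcal N}\preceq(Q'/D)I$.

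Let $\mathcal V$ be the span of the first $n$ blocks. Then

$$\mathbb E\|P_{\mathcal V}P_{\mathcal N}\|^2\le\mathbb E\operatorname{tr}(P_{\mathcal V}P_{\mathcal N})\le nLQ'/D.$$

Take $\delta=c_1s/(4\rho)$ and $D=\lceil10nLQ'/\delta^2\rceil$. With probability at least $0.9$, $\|P_{\mathcal V}P_{\mathcal N}\|\le\delta$. On this event, for every subspace $W\subseteq\mathcal V$ and every $j\le n$,

$$z\in W+\mathcal N,\quad\|z\|\le\rho,\quad\omega_j\perp W\qquad\Longrightarrow\qquad|\langle\omega_j,z\rangle|<c_1s.\tag{3}$$

Indeed, write $z=v+g$ with $v\in W$ and $g\in\mathcal N$. Then $\rho\ge\|P_{\mathcal V^\perp}g\|\ge\|g\|/2$, so $|\langle\omega_j,z\rangle|\le2\sqrt3\,\delta\rho<c_1s$.

*Progress.* Let $W_0=\{0\}$. In model D$_p$, let $W_i$ be the span of the first $i$ coordinates. In model G, write $i=(j-1)\ell+r$ with $1\le r\le\ell$, and let $W_i$ be the span of the first $(j-1)L+\ell+r$ coordinates. In both models:

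- $\alpha_1\in W_1$ and $\omega_n\perp W_N$;
- $MW_i\subseteq W_{i+1}$, because $M$ is tridiagonal;
- if $i<N$ and $\omega_j\not\perp W_i$, then $\omega_j,\alpha_{j+1}\in W_{i+1}$.

By (3), no gate is open at an early query, so $Z\subseteq\mathcal N$ throughout the early phase. By (3) and induction, $Z\subseteq W_i+\mathcal N$ after $i$ late queries. The output therefore has $z\in W_N+\mathcal N$. Hence $\|z\|>\rho$ or $\langle\omega_n,z\rangle<s$. Since $\psi$ is rotation invariant, Lemma 2(ii) completes the proof. ∎

## Appendix B. Proofs of Section 4

### B.1. Properties of the Window

Let $\Delta$ be the forward difference in $t$. For every taper order $k\ge1$ and $0\le j\le p$, the map $\nabla^jF_t$ is $2$-Lipschitz, and

$$\|\Delta\nabla^jF_t\|\le\frac2w,\qquad\|\Delta^k\nabla^jF_t\|\le\left(\frac2w\right)^k,\qquad F_t\ge-1,\qquad F_t(0)\le1.\tag{4}$$

The difference bounds hold because multiplying one factor of $\sum_i\kappa_i\zeta^i$ by $1-\zeta$ turns it into $(1-\zeta^w)/w$. For $t\le0$, both $F_t(0)$ and $\nabla F_t(0)$ vanish.

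Suppose that a point $y$ starts at the origin and moves only by steps that decrease $F_t$, for nondecreasing indices $t\le T$. The value $F_t(y)$ starts at $0$, rises by at most $2/w$ per round, and stays at least $-1$. As in Hazan et al. (2017), it follows that

$$\text{the total decrease is at most }1+2T/w\le3T/w.\tag{5}$$

### B.2. Proof of Theorem 1

OGD from the origin with step size $1/2$ decreases $F_t$ by at least $\|\nabla F_t(x_t)\|^2/4$ in round $t$. By (5), $\mathfrak R\le12T/w$.

For the lower bound it suffices to treat model D$_p$, since D$_2$ gives more information than G. Take $\epsilon=1/3$. Divide time into epochs of $2w$ rounds, each with an independent rotation $U$. Use $G_0^U$ for $w$ rounds and then $G_1^U$ for $w$ rounds. In the second half, $F_t=\psi+(1-\theta)G_0^U+\theta G_1^U$, with $\theta=1$ in the last round.

Condition on earlier epochs. Queries in the two halves can be simulated by early and late queries, respectively. Use the coupling of Lemma 3 with $Q'=2w$, and work on the event where (3) holds.

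Consider the first query in the second half with $\|z\|\le\rho$ and $z_2\ge s$. Before it, (3) and induction give $Z\subseteq W_2+\mathcal N$. This query therefore has $|z_3|<c_1s$. It is also a decision, so it costs at least $\gamma^2$ by Lemma 2(iii). If there is no such query, the last decision costs at least $\gamma^2$ by Lemma 2(ii). Each of the $\lfloor T/2w\rfloor$ epochs thus has expected cost at least $0.9\gamma^2=\Omega(1)$. ∎

## Appendix C. Proofs of Section 5

We treat a general taper order $k$, and write

$$\epsilon_*=(wK)^{-k/(ak+1)},\qquad H_*=w\epsilon_*^{1/k}\le w,\qquad\text{so that}\qquad KH_*=\epsilon_*^{-a}.\tag{6}$$

### C.1. Proof of Theorem 2 and the Instantaneous Lower Bound in Theorem 4

Use epochs of $(k+1)w$ rounds with independent rotations, and zero losses after the last full epoch. There are at least $T/(2(k+1)w)$ epochs. In the first $kw$ rounds of an epoch, the loss is $G_0^U$. This removes all earlier losses from the window.

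Index the last $w$ rounds by $i=0,\dots,w-1$. In round $i$, use the loss $G_0^U+\pi_i(G_1^U-G_0^U)$, where

$$h=\lceil2w\epsilon^{1/k}\rceil,\qquad\sum_i\pi_i\zeta^i=\left(\frac wh\right)^k\frac{(1-\zeta^h)^k}{1-\zeta}.$$

For $k=1$, this is a pulse of height $w/h$ and length $h$. Since $|\pi_i|\le(2w/h)^k\le1/\epsilon$, the losses satisfy Assumption 1 by Lemma 2(i). The objective in round $i$ is $\psi+G_0^U+\theta_i(G_1^U-G_0^U)$, where

$$\sum_i\theta_i\zeta^i\equiv\frac1{1-\zeta}\left(\frac{1+\zeta+\dots+\zeta^{h-1}}h\right)^k\pmod{\zeta^w}.$$

Consequently,

$$\text{the objective equals }\psi+G_1^U\text{ for }k(h-1)\le i<w.\tag{7}$$

Conditional on earlier epochs, queries in the first $kw$ rounds can be simulated by early queries, and the remaining ones by late queries.

Take $\epsilon=c\epsilon_*$ for a small constant $c$. Then $k(h-1)\le H_*/2$, and $N\ge KH_*$ by (6). There are at least $H_*/2>0$ integers $i$ with $k(h-1)\le i<H_*$. The decision in each such round follows at most $kwK$ early queries and at most $iK\le N$ late queries. By (7) and Lemma 3, its gradient norm is at least $\gamma$ with probability at least $0.9$. Hence

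$$\mathbb E[\mathfrak P]\ge\Omega(\epsilon_*),\qquad\mathbb E[\mathfrak R]\ge\Omega\left(\frac TwH_*\epsilon_*^2\right)=\Omega\left(\frac T{(wK)^{(2k+1)/(ak+1)}}\right).$$

The required dimension is polynomial in $wK$.

For the remaining terms when $k=1$, we adapt the argument of Hazan et al. (2017). Take $\psi=0$ and $f_t(x)=\frac12(\sigma_t\sin x^{(1)}+\sigma_t'\cos x^{(1)})$, where $\sigma_t,\sigma_t'$ are independent uniform signs. Given the past and $x_t$, the derivative $\partial_1F_t(x_t)$ has variance $1/(4w^2)$. Also $\mathbb E|\partial_1F_1(x_1)|\ge1/(2\sqrt2w)$.

For each criterion, take the larger of the two bounds and fix the adversary's randomness by averaging. ∎

### C.2. Proof of Lemma 1

**Model D$_p$.** Let $m=1$ and $s=\epsilon^{1/p}$. Query $y$, and form the degree-$p$ Taylor polynomial $P$ from the answers, with $P(0)=0$. For $\|u\|\le s$,

$$|F(y+u)-F(y)-P(u)|\le\frac{2s^{p+1}}{(p+1)!}+\epsilon(e^s-1)\le3\epsilon s,$$

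$$\|\nabla F(y+u)-\nabla P(u)\|\le\frac{2s^p}{p!}+\epsilon e^s\le5\epsilon.$$

Let $u$ minimize $P(u)+4\epsilon\|u\|^2/s$ over this ball. If $\|u\|=s$, then $P(u)\le-4\epsilon s$, so $y+u$ is a descent by $\epsilon s=\epsilon^a$. Otherwise $\|\nabla P(u)\|\le8\epsilon$, and $y+u$ is a certificate.

**Model G.** Let $m=\lceil\epsilon^{-1/4}\rceil$ and $V=16\epsilon m$, so that $mV\le64\sqrt\epsilon\le3/8$. Start from $y_0=y$ and $v_0=0$. For $i=0,\dots,m-1$, obtain the answer $g_i$ at $y_i$ and set

$$v_{i+1}=v_i-g_i,\qquad y_{i+1}=y_i+v_{i+1}.$$

Stop as soon as a velocity has norm greater than $V$, and fill the remaining queries with dummy ones.

Suppose this never happens. Let $z$ be the mean of $y_0,\dots,y_{m-1}$. The mean of the $g_i$ is $-v_m/m$, which has norm at most $16\epsilon$. Expand each $\nabla F(y_i)$ about $z$. The linear terms average to zero, and each remainder has norm at most $\|y_i-z\|^2\le(mV)^2\le4096\epsilon$. Hence $\|\nabla F(z)\|\le4113\epsilon$, and we return $z$.

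Otherwise, let $v_{r+1}$ be the first velocity with $V':=\|v_{r+1}\|>V$. Return $y'=y_r+v_{r+1}/2$. For $i<r$, the trapezoid rule and the identity $g_i+g_{i+1}=v_i-v_{i+2}$ give

$$F(y_{i+1})-F(y_i)\le\tfrac12\langle v_i-v_{i+2},v_{i+1}\rangle+\epsilon V+V^3/6.$$

Since $\nabla F$ is $2$-Lipschitz,

$$F(y')-F(y_r)\le\tfrac12\langle v_r-v_{r+1},v_{r+1}\rangle+\epsilon V'/2+V'^2/4.$$

When these inequalities are summed, the inner products of consecutive velocities cancel. Therefore

$$F(y')-F(y)\le-\frac{V'^2}4+\epsilon mV'+\frac{mV^3}6\le-\frac{V'^2}8\le-32\epsilon^2m^2\le-m\epsilon^{7/4}.$$

In both models $m\le\epsilon^{1-a}$. ∎

### C.3. Proof of Theorem 3 and the Instantaneous Upper Bound in Theorem 4

Assume $k=1$ or $K=1$. For use in Corollary 1, we allow answers to have error at most $\nu$ when $k=1$. Otherwise $\nu=0$. Put $\mu=\nu+1/w$. We prove

$$\mathfrak P\le\mathcal O(\epsilon_*+\mu),\qquad\text{and, if }a<2,\qquad\mathfrak R\le\mathcal O\big(T\epsilon_*^{2+1/k}+T\mu^2\big).\tag{8}$$

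With $\nu=0$, these are the claimed bounds.

**Parameters.** Let $\epsilon_0=16^k(\epsilon_*+\mu)$ and $H=\lceil H_*\rceil\le w$. If $\epsilon_0>10^{-5}$, always play the origin; then (8) follows from $\|\nabla F_t\|\le2$. If $a=2$, let $J=0$. If $a<2$, let

$$\lambda=4^{1/(2-a)},\qquad\epsilon_j=\lambda^{-j}\epsilon_0,\qquad\beta_j=\frac{k2^{j+1}\epsilon_j^{-a}}{wK}.$$

Let $J$ be the largest $j\ge1$ with $\beta_j\le1/8$ and $\epsilon_j\ge4\mu$, or $0$ if there is none.

Group the queries into *slots* of $k$ consecutive queries, and assign the slots to threads by the rule in Algorithm 1. A tracker uses only the first query of each of its slots.

**The guard.** Let $h=\lceil\epsilon_0w\rceil$. The *targets* of a block are its first round and every $h$-th round after that. For $k=1$ there is one target per block, as in Algorithm 1. During each block, the guard starts at the origin and handles the targets $r$ of the next block in order. For each, it continues its search on $F_r$ until it obtains a certificate. Losses after round $T$ are taken to be zero.

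To simulate a query to $F_r$, the guard queries the same point throughout one slot, in rounds $t,\dots,t+k-1$, and extrapolates. For any sequence $g$, Newton's forward formula gives

$$\Big\|g(r)-\sum_{i<k}\binom{r-t}i\Delta^ig(t)\Big\|\le\binom{r-t}k\sup\|\Delta^kg\|.\tag{9}$$

Since $r-t\le2H$, (4) bounds the error by $(4H/w)^k+\nu\le8^k(\epsilon_*+1/w)+\nu\le\epsilon_0$. So Lemma 1 applies.

The value $F_r(y)$ starts at most $1$, stays at least $-1$, and rises by at most $2H/w\le2$ as the target advances. Descents therefore use at most $4\epsilon_0^{-a}$ slots. Certificates use at most $m(\epsilon_0)\lceil H/h\rceil\le2\epsilon_0^{-a}$ slots. By (6), the number of complete guard slots in a block is at least

$$\frac{KH}{2k}-2\ge\frac{\epsilon_*^{-a}}{2k}-2\ge8\epsilon_0^{-a}-2\ge6\epsilon_0^{-a}.$$

Thus the guard finishes in time. In round $t$, it offers the certificate of the latest target $r\le t$. By (4), this point has $\|\nabla F_t\|\le(\Gamma+2)\epsilon_0$. In the first block, (9) applied from round $1-k$ gives $\|\nabla F_t(0)\|\le\binom{t+k-1}k(2/w)^k\le(2H/w)^k\le\epsilon_0$.

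**The trackers.** Let $1\le j\le J$ and $m_j=m(\epsilon_j)$. Consecutive calls of tracker $j$ start $m_jk2^{j+1}=K\tau_j$ queries apart, where

$$\tau_j=m_j\epsilon_j^a\beta_jw\le\epsilon_jw/8.$$

Suppose a call starts in round $r$. Its answers differ from those of $F_r$ by at most $2(\tau_j+1)/w+\nu\le\epsilon_j$, so Lemma 1 applies. Every offer of the tracker in round $t$, including the origin, therefore satisfies

$$\|\nabla F_t\|\le\Gamma\epsilon_j+2h_j/w\le(\Gamma+3)\epsilon_j.$$

Together with the guard's bound, this proves the bound on $\mathfrak P$.

By (5), the tracker makes at most $3T/(wm_j\epsilon_j^a)$ descents. Suppose it has no offer in round $t$. The preceding $h_j$ rounds contain at least $h_j/\tau_j-2\ge h_j/(2\tau_j)$ complete calls, and all of them are descents. Each call is counted in this way for at most $h_j$ values of $t$. The number of rounds without an offer is therefore at most

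$$2\tau_j\cdot\frac{3T}{wm_j\epsilon_j^a}=6\beta_jT.$$

**Summation.** If the offer of thread $j-1<J$ is played, then tracker $j$ has no offer. Hence

$$\mathfrak R\le(\Gamma+3)^2\,T\Big(6\sum_{j=1}^J\epsilon_{j-1}^2\beta_j+\epsilon_J^2\Big),\qquad\epsilon_{j-1}^2\beta_j=2k\lambda^2\,2^{-j}\,\frac{\epsilon_0^{2-a}}{wK}.$$

The maximality of $J$ gives $\epsilon_J^2\le8\epsilon_J^2\beta_{J+1}+16\lambda^2\mu^2$. Since $1/(wK)=\epsilon_*^{a+1/k}$, we obtain

$$\mathfrak R\le\mathcal O\big(T\epsilon_0^{2-a}\epsilon_*^{a+1/k}+T\mu^2\big).$$

The first term is $\mathcal O(T\epsilon_*^{2+1/k})$ if $\epsilon_*\ge\mu$, and $\mathcal O(T\mu^2)$ otherwise. This proves (8). ∎

### C.4. Proof of Corollary 1

The claim is trivial if $w<2d$. Otherwise, merge each run of $2d$ rounds into one long round, and hold the decision fixed during it. The functions $F'_r=F_{2dr}$ have the properties of Appendix B.1 with $k=1$ and window $w'=\lfloor w/2d\rfloor$. These properties are all that Appendix C.3 uses.

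In one long round, estimate a gradient by central differences of radius $\delta=w^{-1/3}$, using two consecutive rounds per coordinate. Each estimate is within $\delta^2/3+1/(w\delta)$ of the partial derivative at the first of its two rounds. The vector of these partial derivatives differs from $\nabla F'_r$ by a sum of at most $2d$ coordinate projections of the vectors $\Delta\nabla F_t$. The total error is therefore at most $\nu=2\sqrt d\,w^{-2/3}+4d/w$.

Apply (8) with $K=1$. Holding the decision fixed adds at most $4d/w$ to each gradient norm. Thus

$$\mathfrak R\le\mathcal O\big(T[(d/w)^{12/11}+dw^{-4/3}+(d/w)^2]\big)=\mathcal O\big(T(d/w)^{12/11}\big).\qquad∎$$

## Appendix D. Proofs of Section 6

### D.1. Proof of Theorem 5 and the Amortized Part of Theorem 4

**Upper bound.** Let $\epsilon=(4/(wK))^{1/a}$ and $h=\lceil\epsilon w\rceil$. The claim is trivial if $\epsilon>10^{-5}$. Otherwise, maintain one search started at the origin. In rounds $t=h,2h,\dots$, continue it on $F_t$ until it returns a certificate, and play that certificate for the next $h$ rounds. Play the origin in the first $h$ rounds.

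Every decision has gradient norm at most $\Gamma\epsilon+2h/w=\mathcal O(\epsilon+1/w)$. By (5), descents use at most $3T\epsilon^{-a}/w$ queries. Certificates use at most $mT/h\le T\epsilon^{-a}/w$. The total is at most $KT$.

**Lower bound.** Use the epochs of Appendix C.1 with $\epsilon=c(wK)^{-1/a}$. For a small constant $c$, we have $k(h-1)\le w/2$ and $N\ge4(k+1)wK$. Call an epoch *expensive* if it contains more than $N$ queries. At most half of the epochs are expensive.

Fix an epoch and one of the at least $w/2$ rounds in (7). Apply Lemma 3 with $Q=N$ to the algorithm, stopped if it attempts more than $N$ queries in this epoch. The decision in that round has gradient norm at least $\gamma$ with probability at least

$$0.9-\Pr(\text{the epoch is expensive}).$$

The average of this quantity over the epochs is at least $0.4$. Hence $\mathbb E[\mathfrak R]\ge\Omega(T\epsilon^2)$ and $\mathbb E[\mathfrak P]\ge\Omega(\epsilon)$.

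For $k=1$, the terms $T/w^2$ and $1/w$ follow as in Appendix C.1, where the argument does not depend on the budget. For $K=1$, these terms are dominated by the others. ∎

### D.2. Proof of Theorem 6

It suffices to replace Lemmas 2(i) and 3 by versions with $\psi=0$, $N=n-1$ and $\gamma=\Omega(\epsilon/D)$, where $D=\mathcal O(\log(n+Q))$. Appendices C.1 and D.1 then apply unchanged, with $D=\mathcal O(\log(2wK))$.

Use $n$ blocks of $D$ coordinates and independent uniform phases $\vartheta_{ji}\in[0,2\pi)$. Let $s_1=1$, and $s_j=s$ for $j>1$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ below $\cos0.2$ and to $1$ above $\cos0.1$. Define

$$c_{ji}=\cos\Big(\frac{x_{ji}}{s_j}-\vartheta_{ji}\Big),\qquad\bar c_j=\frac1D\sum_ic_{ji},\qquad\Theta_j^\pm=\Psi\Big(\frac4D\sum_i\varphi(\pm c_{ji})\Big),$$

$$G_0=b\epsilon s\sum_{j=1}^{n-1}\Big[\Theta_j^+(1+\bar c_{j+1})-\Theta_j^-(1-\bar c_{j+1})\Big],\qquad G_1=G_0+b\epsilon\,\bar c_1.$$

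Each bracket is bounded, depends on two adjacent blocks, and has $r$-th derivative $\mathcal O(s^{-r})$, uniformly in $D$. As in Lemma 2, the losses $2G_0$ and $2(G_1-G_0)/\epsilon$ satisfy Assumption 1 for a small constant $b$.

**Stationary points.** Every term of $G_1$ is nondecreasing in every $c_{ji}$. So if $j=1$, or if $\Theta_{j-1}^++\Theta_{j-1}^-\ge1$, then

$$\left|\frac{\partial G_1}{\partial x_{ji}}\right|\ge\frac{b\epsilon}D\sqrt{1-c_{ji}^2}.$$

Suppose $\|\nabla G_1(x)\|<\gamma:=b\epsilon\sin(0.1)/D$. Then every coordinate of such a block has $|c_{ji}|\ge\cos0.1$. At least half of them share a sign, so one of $\Theta_j^\pm$ equals $1$. By induction, one of $\Theta_n^\pm$ equals $1$.

**Hiding.** Call block $j$ *active* at $x$ if $\frac4D\sum_i\varphi(\pm c_{ji})\ge1$ for one of the two signs. If it is inactive, the $j$-th bracket vanishes near $x$. For fixed $x$ we have $\mathbb E\varphi(\pm c_{ji})\le0.2/\pi$. By Hoeffding's inequality, the block is active with probability at most $2e^{-D/16}$.

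Run the procedure with a modified oracle. It answers early queries as if $G_0=0$. At the $r$-th late query, it keeps only the brackets with $j<r$, and so uses only the phases of blocks $1,\dots,r$. A point chosen after $r$ late queries is then independent of the phases of all blocks $j>r$.

By a union bound, none of these blocks is active at any such point, except with probability $2n(Q+n)e^{-D/16}$. This is at most $0.1$ for a suitable $D=\mathcal O(\log(n+Q))$. Outside this exceptional event, the modified answers are the true ones, and block $n$ is inactive at the output. The output then has $\|\nabla G_1\|\ge\gamma$. ∎
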